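# SHARP STEP-SIZE CONDITIONS AND ERROR BOUNDS FOR RANK-ONE MINIMIZATION OF QUADRATIC FUNCTIONALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Davidon-Broyden symmetric rank-one method, in which a trial point is accepted only if it lowers the functional, is analyzed for continuous quadratic functionals bounded below on a real Hilbert space. The initial operator may be any strongly positive one. If an update is undefined, the method is restarted; this occurs only finitely often. For nonzero step sizes $\alpha_n$, let $w_n=\max\{0,\alpha_n(2-\alpha_n)\}$. The method minimizes every such functional, from every initial point and operator, if and only if $\sum\min\{w_n,w_{n+1}\}=\infty$. For a fixed problem on which conjugate gradients does not terminate, and for almost every scaling of the initial operator, the exact condition is $\sum w_n=\infty$. With unit steps, and as long as the updates are defined, the energy-norm error is at most a constant times the conjugate gradient error one iteration earlier. The best constant is determined and does not involve the condition number.

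## INTRODUCTION

The rank-one method of Davidon and Broyden (refs. 1 and 2) minimizes a quadratic function of finitely many variables without line searches, provided that its updates are defined. Goldfarb (ref. 3) found initial matrices for which the updates are monotone. Straeter (ref. 4) carried the method to Hilbert space. His principal result, theorem 11 of reference 4, gives convergence without line searches under five hypotheses:

1. The Hessian $A$ is strongly positive.
2. The gradient differences form a Schauder basis, or their span contains the initial gradient.
3. The approximations $V_n$ to $A^{-1}$ are uniformly bounded.
4. Every update is defined.
5. The step sizes satisfy $n(\alpha_n-1)\to0$.

Later work has mostly concerned finite-dimensional problems. It assumes uniformly independent steps (ref. 5) or bounded positive definite matrices (ref. 6), or it starts from an upper bound on the Hessian and obtains rates depending on the dimension (ref. 7). With exact line searches on a quadratic, the method reproduces conjugate gradients unless it degenerates (see ref. 8). Two papers are closer to the present subject. Scieur, Liu, Pumir, and Boumal (ref. 9) give a Chebyshev rate, up to a constant, for unit-step multisecant methods on strictly convex quadratics in finite dimensions. Ansari-Önnestam and Forsgren (ref. 10) obtain the Newton step finitely with arbitrary step sizes, using different matrices.

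In this paper hypotheses 1 to 3 are removed, with convergence understood in value when $A$ is not strongly positive. Hypothesis 4 is removed by a restart. Hypothesis 5 is replaced by a necessary and sufficient condition (theorem 4), which admits every constant step in $(0,2)$ and also $\alpha_n=1/(n+1)$. Theorem 5 gives the exact condition for almost every scaling, and theorem 3 gives the sharp comparison with conjugate gradients for unit steps. Straeter's theorem is contained in corollary 4.

Several ideas are taken from earlier work. The splitting of a step into a subspace Newton step and a conjugate direction appears in reference 10. Recurrence (6) below is the Gauss-Radau recurrence of Meurant and Tichý (ref. 11). When its node lies above the spectrum, it corresponds to the Radau-Lanczos method (ref. 12) and to known quadrature inequalities (ref. 13), so the case $L\le1$ of theorem 3 is essentially known. Here the node may lie inside the spectrum. The use of pairs of Lanczos steps and of the best iterate so far has precedents in references 14 and 15. The exclusion of small sets around poles is familiar from Padé approximation (ref. 16).

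## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A,\ g$ | Hessian and gradient of $J$ |
| $c_n,\ d_n,\ h_n$ | conjugate gradient iterate, step, and gradient |
| $D_n$ | $E(x_n)-E(c_n)$ |
| $E(x)$ | $2[J(x)-\inf J]$ |
| $K_n$ | Krylov subspace |
| $L$ | norm of $V_0^{1/2}AV_0^{1/2}$ |
| $q_n,\ e_n,\ \rho_n,\ \Delta_n$ | scalars defined in equations (2) |
| $u\otimes u$ | operator $x\mapsto(x,u)u$ |
| $V_n$ | operator maintained by the algorithm |
| $w_n$ | $\max\{0,\alpha_n(2-\alpha_n)\}$ |
| $x_n,\ x_n^*,\ z_n$ | iterate, trial point, and unit-step point |
| $\alpha_n$ | step size, a nonzero real number |
| $\lambda$ | scale of the initial operator |

## PROBLEM FORMULATION

Let $H$ be a real Hilbert space and let

$$J(x)=J_0+(x,b)+\tfrac12(x,Ax),\qquad g(x)=Ax+b, \tag{1}$$

where $A$ is bounded, self-adjoint, and nonnegative, and $\inf J>-\infty$. The infimum need not be attained. If $\tilde x$ is a minimizer, then $E(x)=(x-\tilde x,A(x-\tilde x))$. If $A$ is strongly positive, $E(x_n)\to0$ is therefore equivalent to norm convergence.

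The initial operator is $V_0=\lambda^{-1}W$, where $\lambda>0$ and $W$ is bounded, self-adjoint, and strongly positive. The algorithm below is invariant under the substitution $x=W^{1/2}\xi$, which replaces $A$ by $W^{1/2}AW^{1/2}$. It is thus assumed, without loss of generality, that

$$V_0=\lambda^{-1}I,\qquad L=\|A\|/\lambda .$$

In the original variables, the conjugate gradient method is preconditioned by $W$.

Let $g_0=g(x_0)\neq0$ and $K_n=\operatorname{span}\{g_0,\dots,A^{n-1}g_0\}$, with $K_0=\{0\}$. The conjugate gradient iterate $c_n$ minimizes $J$ on $x_0+K_n$. Put $h_n=g(c_n)$ and $\rho_n=\|h_n\|^2$. As long as $h_n\ne0$, put

$$d_n=c_{n+1}-c_n,\quad \Delta_n=(d_n,Ad_n),\quad q_n=\frac{\rho_n}{\Delta_n},\quad e_n=\frac{\rho_{n+1}}{\Delta_n}, \tag{2}$$

with $e_{-1}=0$. Here $\Delta_n>0$, since a descent direction of zero curvature would make $J$ unbounded below.

The usual relations (ref. 17) consequently hold. The $h_j$ are orthogonal, the $d_j$ are $A$-orthogonal, and the first $n$ members of either family span $K_n$. In particular, $A$ is positive definite on each $K_n$. Moreover,

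$$q_nd_n=e_{n-1}d_{n-1}-h_n,\qquad Ad_n=h_{n+1}-h_n,\qquad (h_n,d_n)=-\Delta_n. \tag{3}$$

Computing $(h_n,Ah_n)$ from the first relation gives $\rho_n(q_n+e_{n-1})$. Hence

$$q_n+e_{n-1}\le\|A\|,\qquad q_n\Delta_n=e_{n-1}\Delta_{n-1}\quad(n\ge1), \tag{4}$$

and also $q_0\le\|A\|$.

The closure of $\bigcup K_n$ contains $g_0$ and is invariant under $A$. A component of $x-x_0$ orthogonal to it cannot lower $J$. Thus, if no $h_n$ vanishes, $E(c_n)\to0$. Since $E(c_n)-E(c_{n+1})=\Delta_n$,

$$E(c_n)=\sum_{j\ge n}\Delta_j. \tag{5}$$

## RANK-ONE ALGORITHMS

With $g_n=g(x_n)$, iteration $n$ consists of four steps.

(1) Put $z_n=x_n-V_ng_n$ and $x_n^*=x_n+\alpha_n(z_n-x_n)$. Compute
$$y_n=g(x_n^*)-g_n,\qquad r_n=V_ny_n-(x_n^*-x_n).$$

(2) Put $x_{n+1}=x_n^*$ if $J(x_n^*)<J(x_n)$, and $x_{n+1}=x_n$ otherwise.

(3) If $g(x_n^*)$ or $g(z_n)=g_n+y_n/\alpha_n$ is zero, stop; a minimizer has been found.

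(4) If $(y_n,r_n)\ne0$, put
$$V_{n+1}=V_n-\frac{r_n\otimes r_n}{(y_n,r_n)}.$$
Otherwise a *breakdown* occurs. In that case double $\lambda$ and restart with $V_{n+1}=\lambda^{-1}I$.

Iteration $n$ is *reached regularly* if no earlier iteration stops or breaks down. A run is *regular* if every iteration is reached regularly. Regular runs are exactly the infinite runs of Straeter's algorithm that satisfy hypothesis 4. Every statement about them therefore applies to his algorithm unchanged.

## THEOREMS VALID FOR EVERY CHOICE OF $\alpha_n$

**Theorem 1:** Let iteration $n$ be reached regularly. If $h_n=0$, then $z_n=c_n$ and the run stops. Otherwise $z_n=c_n+t_nd_n$, where

$$t_0=\frac{q_0}{\lambda},\qquad t_n=\frac{q_n(1-t_{n-1})}{\lambda(1-t_{n-1})-e_{n-1}}, \tag{6}$$

and

$$t_n\Delta_n=(h_n,V_nh_n),\qquad (y_n,r_n)=\alpha_n^2t_n^2\Delta_n\Big(\frac{e_n}{\lambda}+t_n-1\Big). \tag{7}$$

**Proof:** The following properties, clear for $n=0$, are included in the induction:

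- $x_n\in x_0+K_n$;
- $V_nAu=u$ for $u\in K_n$;
- the self-adjoint operator $V_n-\lambda^{-1}I$ has range in $K_{n+1}$.

Since $x_n-c_n\in K_n$, they give $z_n=c_n-V_nh_n$. This settles the case $h_n=0$. Otherwise $V_nh_n\in K_{n+1}$, and $(V_nh_n,Au)=(h_n,u)=0$ for $u\in K_n$. Hence $V_nh_n=-t_nd_n$ for some scalar $t_n$. The first equation in (7) and the value of $t_0$ follow from (3).

Because $h_{n+1}\perp K_{n+1}$, one has $V_nh_{n+1}=h_{n+1}/\lambda$. Therefore

$$f_n:=(V_nA-I)d_n=\frac{h_{n+1}}{\lambda}+(t_n-1)d_n,\qquad (Ad_n,f_n)=\Delta_n\Big(\frac{e_n}{\lambda}+t_n-1\Big). \tag{8}$$

Also, $(f_n,Au)=(d_n,A(V_nA-I)u)=0$ for $u\in K_n$. The step $x_n^*-x_n$ differs from $\alpha_nt_nd_n$ by an element of $K_n$. Thus $r_n=\alpha_nt_nf_n$, and the second equation in (7) follows.

If the update is made, it is
$$V_{n+1}=V_n-\frac{f_n\otimes f_n}{(Ad_n,f_n)}.$$
It preserves $V_nAu=u$ on $K_n$ and gives $V_{n+1}Ad_n=d_n$. Since $f_n\in K_{n+2}$ and $x_n^*\in x_0+K_{n+1}$, the three properties pass to $n+1$. Finally, $(h_{n+1},f_n)=\rho_{n+1}/\lambda$, so
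$$(h_{n+1},V_{n+1}h_{n+1})=\frac{\rho_{n+1}(1-t_n)}{\lambda(1-t_n)-e_n}.$$
If $h_{n+1}\neq0$, division by $\Delta_{n+1}$ gives (6) at index $n+1$. ∎

**Corollary 1:** A run is regular if and only if $h_n\ne0$, $t_n\ne0$, and $\lambda(1-t_n)\ne e_n$ for all $n$. Regularity and the numbers $t_n$ do not depend on the step sizes.

**Proof:** If no $h_n$ vanishes, no set $x_0+K_n$ contains a minimizer, so the run cannot stop before a breakdown. The assertion now follows from theorem 1. ∎

**Theorem 2:** If $L\le1$, no breakdown occurs and $0<t_n\le1$ whenever $t_n$ is defined. Consequently, every run has at most $\max\{0,\lceil\log_2L\rceil\}$ restarts, where $L$ is the initial value.

**Proof:** Goldfarb's monotonicity argument is applied to $S_n=A-AV_nA$. One has $S_0\ge0$, $S_nd_n=-Af_n$, and
$$S_{n+1}=S_n-\frac{S_nd_n\otimes S_nd_n}{(d_n,S_nd_n)}.$$
The Cauchy-Schwarz inequality shows that $S_n\ge0$ is preserved. By (8), $1-t_n-e_n/\lambda\ge0$, with strict inequality whenever the update is made. Equation (6) then gives $0<t_n\le1$.

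If $(y_n,r_n)=0$, equation (7) gives $(d_n,S_nd_n)=0$, and so $Af_n=0$. Since $f_n\in K_{n+2}$, it follows that $f_n=0$. The two terms of $f_n$ in (8) are orthogonal; hence $h_{n+1}=0$ and $t_n=1$. Then $g(z_n)=0$, and the run stops before step (4). The last assertion follows because each restart halves $L$. ∎

**Lemma 1:** If iteration $n$ is reached regularly and $h_n\ne0$, then

$$D_{n+1}=\min\big\{D_n+\Delta_n,\ (1-\alpha_n)^2D_n+(1-\alpha_nt_n)^2\Delta_n\big\},\qquad D_0=0. \tag{9}$$

**Proof:** Let $u=x_n-c_n\in K_n$, so that $D_n=(u,Au)$. Then
$$x_n=c_{n+1}+u-d_n,\qquad x_n^*=c_{n+1}+(1-\alpha_n)u+(\alpha_nt_n-1)d_n.$$
Since $h_{n+1}\perp K_{n+1}$ and $(u,Ad_n)=0$, the two entries in (9) are $E(x_n)-E(c_{n+1})$ and $E(x_n^*)-E(c_{n+1})$. ∎

The sharpness proofs use the classical correspondence between conjugate gradient coefficients and Jacobi matrices, in the following form.

**Lemma 2:** Let $q_n,e_n$ be bounded positive sequences with $\limsup e_n<\liminf q_n$. Let $A$ be the tridiagonal operator on $\ell^2$ with diagonal entries $q_n+e_{n-1}$ and off-diagonal entries $-\sqrt{q_ne_n}$. Take $x_0=0$, and let $b$ be the first basis vector. Then $A$ is strongly positive, no $h_n$ vanishes, and the coefficients (2) are the given ones.

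Suppose further that numbers $t_n\notin\{0,1\}$ satisfy

$$q_0=t_0,\qquad q_n=t_n\Big(1-\frac{e_{n-1}}{1-t_{n-1}}\Big). \tag{10}$$

Then the run with $V_0=I$ is regular and has these $t_n$.

**Proof:** Let $\eta_0,\eta_1,\dots$ be the basis. Then $A=BB^*$, where $B\eta_n=\sqrt{q_n}\,\eta_n-\sqrt{e_n}\,\eta_{n+1}$. The operator $B$ is block triangular, with an invertible finite block and a tail that is invertible by a Neumann series. Hence $A$ is strongly positive.

Put $\rho_0=1$, $\rho_{n+1}=\rho_ne_n/q_n$, and $h_n=\sqrt{\rho_n}\,\eta_n$. Then
$$Ah_n=(q_n+e_{n-1})h_n-q_nh_{n+1}-e_{n-1}h_{n-1}.$$
Define $d_n$ by the first relation in (3). The second follows by induction. Thus $\sum_{j<n}d_j$ lies in $K_n=\operatorname{span}\{\eta_0,\dots,\eta_{n-1}\}$ and has gradient $h_n\perp K_n$, so it equals $c_n$. Also $\Delta_n=-(h_n,d_n)=\rho_n/q_n$, which verifies (2). The last assertion follows from (6) and corollary 1. ∎

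## CONVERGENCE IF $\alpha_n=1$

Define the nondecreasing function

$$C(L)=\begin{cases}1, & 0<L\le1,\\[2pt] \tfrac12\Big(L+\sqrt{L^2+(2-L)^2}\Big), & 1<L<2,\\[2pt] L, & L\ge2.\end{cases}$$

It is continuous except at $L=1$, where it jumps to $(1+\sqrt2)/2$.

**Theorem 3:** Let all step sizes equal 1, and let iteration $n$ be reached regularly. Then

$$E(x_{n+1})\le C(L)^2E(c_n). \tag{11}$$

For each $L_0>0$, no constant smaller than $C(L_0)$ is valid for all $n$ and all problems with $L\le L_0$. This remains true among regular runs with strongly positive $A$.

**Proof:** After division of $J$ by $\lambda$, it may be assumed that $\lambda=1$. If $h_n=0$, then $z_n$ is a minimizer and (11) holds. Otherwise it suffices to prove

$$D_{n+1}\le C(L)^2\Delta_n, \tag{12}$$

because $E(c_n)=E(c_{n+1})+\Delta_n$. For $L\le1$ this follows from (9) and theorem 2. Suppose $L>1$.

It is first shown by induction that, for $k\le n$,

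$$t_k<1\quad\Longrightarrow\quad D_{k+1}\le(1-t_k)\Delta_k. \tag{13}$$

If $0\le t_k<1$, the second entry of (9) gives this. If $t_k<0$, then $k\ge1$, and (6) forces $0<1-t_{k-1}<e_{k-1}$. By (6), (4), and the inductive hypothesis,
$$-t_k\Delta_k\ge\frac{q_k(1-t_{k-1})}{e_{k-1}}\Delta_k=(1-t_{k-1})\Delta_{k-1}\ge D_k.$$
The first entry of (9) now gives (13).

Put $s=(D_{n+1}/\Delta_n)^{1/2}$. Since $C(L)\ge L$, only the case $s>L$ needs attention. Then $n\ge1$, and (9) gives
$$|1-t_n|\ge s,\qquad D_n\ge(s^2-1)\Delta_n.$$
Write $q=q_n$ and $e=e_{n-1}$, so that $q+e\le L$. If $t_{n-1}\ge1$, then (6) gives $0\le t_n\le q$, contrary to $|1-t_n|\ge s$. Hence
$$v=\frac{e}{1-t_{n-1}}>0,\qquad t_n=\frac{q}{1-v}.$$
Let $p=q/(1+s)\in(0,1)$. Either $v>1$, or $v<1$ and $t_n\ge1+s$. In both cases $v\ge1-p$.

By (4), inequality (13) gives $D_n\le(q/v)\Delta_n$, and the second entry of (9) gives $D_n\le(qe/v^2)\Delta_n$. Comparison with the lower bound for $D_n$ yields, respectively,
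$$p\ge\frac{s-1}{s},\qquad e\ge\frac{(s-1)(1-p)^2}{p}.$$
Therefore

$$L\ge q+e\ge\varphi_s(p):=2sp+\frac{s-1}{p}-2(s-1). \tag{14}$$

If $s\ge2$, then $\varphi_s$ is increasing for $p\ge(s-1)/s$ and equals $s$ at the left endpoint. This contradicts $s>L$. Thus $L<s<2$, and minimization over $p>0$ gives
$$L\ge2\sqrt{2s(s-1)}-2(s-1).$$
This is equivalent to $(2s-L)^2\le L^2+(2-L)^2$, which proves (12).

It remains to prove sharpness. For $L_0\le1$, fix a problem from lemma 2, take $n=0$, and let $\lambda\to\infty$. The runs are eventually regular by theorem 2, and $E(x_1)/E(c_0)\to1$.

For $L_0>1$, choose $L_1\in(1,L_0)$ and put
$$s=C(L_1),\quad p=\max\Big\{\frac{s-1}{s},\sqrt{\frac{s-1}{2s}}\Big\},\quad v=1-p,\quad \beta=\frac{(s-1)v}{p}.$$
Then $0<\beta\le1$ and $(1+s)p+v\beta=\varphi_s(p)=L_1$. For small $\epsilon>0$, prescribe
$$t_0=\epsilon,\qquad t_1=1-\beta+\epsilon,\qquad t_2=1+s,\qquad t_j=\tfrac12\quad(j\ge3),$$
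$$e_0=(1-\epsilon)^2,\qquad e_1=v(\beta-\epsilon),\qquad e_j=\epsilon\quad(j\ge2).$$
Equation (10) gives $q_0=\epsilon$, $q_1=\epsilon t_1$, $q_2=(1+s)p$, and $q_j=\frac12+O(\epsilon)$ uniformly for $j\ge3$. Lemma 2 applies. As $\epsilon\to0$, the operator $A$ tends in norm to $\operatorname{diag}(0,1,L_1,\frac12,\frac12,\dots)$, so eventually $L\le L_0$.

By (9) and (4),
$$\frac{D_2}{\Delta_2}=(\beta-\epsilon)^2\frac{q_2}{e_1}\to s^2-1,\qquad \frac{D_3}{\Delta_2}=\min\Big\{\frac{D_2}{\Delta_2}+1,\ s^2\Big\}\to s^2.$$
Equations (4) and (5) give $E(c_2)/\Delta_2\to1$. Hence $E(x_3)/E(c_2)\to C(L_1)^2$. Letting $L_1\to L_0$ completes the proof. ∎

Norm convergence follows even when $A$ has no bounded inverse.

**Corollary 2:** If $J$ attains its infimum, a regular run with unit steps converges in norm to the minimizer $\tilde x$ nearest to $x_0$ (in the normalized variables).

**Proof:** The convergence $c_n\to\tilde x$ is known (ref. 18); a short argument is included. For $j\le n$,
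$$(\tilde x-c_n,-h_j)=(\tilde x-c_j,-h_n)=E(c_n)\ge0.$$
By (3), $c_n-x_0$ is a nonnegative combination of these vectors $-h_j$. Hence
$$\|\tilde x-c_n\|^2+\|c_n-x_0\|^2\le\|\tilde x-x_0\|^2.$$
Every weak cluster point of the bounded sequence $c_n$ is a minimizer. Thus $\liminf\|c_n-x_0\|\ge\|\tilde x-x_0\|$, and $c_n\to\tilde x$.

Whenever $z_n$ is accepted, $D_{n+1}=(1-t_n)^2\Delta_n$. By (12), $\|x_{n+1}-c_{n+1}\|\le C(L)\|d_n\|$, which tends to zero. Infinitely many points are accepted, since $0<E(x_n)\to0$, and the iterate does not move between acceptances. ∎

## CONVERGENCE WITH AN ARBITRARY CHOICE OF $\alpha_n$

The numbers $t_n$ may be unbounded, so a single iteration need not make progress. The next lemma controls pairs of iterations.

**Lemma 3:** Put $\omega_n=\min\{w_{n-1},w_n\}$. In a regular run, for $n\ge1$,

$$D_{n+1}\le(1-\omega_n)D_{n-1}+(2+9L^2)(\Delta_{n-1}+\Delta_n). \tag{15}$$

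**Proof:** If $\omega_n=0$, use the first entry of (9) twice. Otherwise $0<\alpha_k<2$ and $(1-\alpha_k)^2=1-w_k$ for $k=n-1,n$. Since $t_n\ne0$, equation (6) can be written
$$\lambda=\frac{q_n}{t_n}+\frac{e_{n-1}}{1-t_{n-1}}.$$

If the first term is at least $2\lambda/3$, then $0<t_n\le3L/2$ and $(1-\alpha_nt_n)^2\le1+9L^2$. The first entry of (9) at $n-1$ and the second at $n$ give (15).

Otherwise $0<1-t_{n-1}\le3e_{n-1}/\lambda$. By (4),
$$(1-t_{n-1})^2\Delta_{n-1}\le\frac{9q_ne_{n-1}}{\lambda^2}\Delta_n\le\frac94L^2\Delta_n.$$
Since $|1-\alpha_{n-1}t_{n-1}|\le1+2|1-t_{n-1}|$,
$$(1-\alpha_{n-1}t_{n-1})^2\Delta_{n-1}\le\big(\sqrt{\Delta_{n-1}}+3L\sqrt{\Delta_n}\big)^2\le(1+9L^2)(\Delta_{n-1}+\Delta_n).$$
The second entry of (9) at $n-1$ and the first at $n$ give (15). ∎

**Theorem 4 (Main theorem):** Let $\{\alpha_n\}$ be nonzero real numbers.

(a) Suppose that

$$\sum_{n=0}^{\infty}\min\{w_n,w_{n+1}\}=\infty. \tag{16}$$

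Then, for every functional (1), every $x_0$, and every strongly positive $V_0$, the algorithm either stops at a minimizer or satisfies $J(x_n)\to\inf J$. In the latter case, if $A$ is strongly positive, $x_n\to-A^{-1}b$ in norm.

(b) Suppose that (16) fails, and let $\epsilon>0$. There is a problem on $\ell^2$, with $A$ strongly positive, $A-I$ compact, and $\|A-I\|<\epsilon$, for which the run with $V_0=I$ is regular and $\lim J(x_n)>\min J$.

**Proof:** (a) By theorem 2, an infinite run is regular after its last restart. Condition (16) is unaffected by deleting finitely many terms, so the run may be assumed regular. Summation of (15), with (5), gives
$$\sum_{n\ge1}\omega_nD_{n-1}\le D_0+D_1+2(2+9L^2)E(x_0)<\infty.$$
Hence $\liminf D_n=0$. The sequence $E(x_n)=E(c_n)+D_n$ is nonincreasing, so it tends to zero.

(b) The set of $n\ge1$ with $w_{n-1}\le w_n$ and $w_n>w_{n+1}$ contains no two consecutive integers. Every other $n\ge1$ satisfies $w_n\le\omega_n+\omega_{n+1}$. Enlarge this set, if necessary, to an infinite set $P$ of positive integers with no two consecutive. Then
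$$\sum_{n\notin P}w_n<\infty.$$
A problem will be constructed in which every trial point with index in $P$ is rejected.

Let $0<\delta<1/10$, $\delta_n=2^{-n}\delta$, and $e_n=\delta_n^2$. For $n\in P$, choose $T_n\ge2$ so large that

$$(1-\alpha_nT_n)^2\prod_{j<n}\frac{e_j}{2}\ge2. \tag{17}$$

Define
$$t_n=\begin{cases}T_n, & n\in P,\\ 1-e_n/(1-T_{n+1}^{-1}), & n+1\in P,\\ 1-\delta_n, & \text{otherwise},\end{cases}$$
and define $q_n$ by (10).

For $n\in P$ this gives $q_n=1$. For $n\notin P$, one has $0<1-t_n\le\delta_n$. If in addition $n\ge1$, then $t_{n-1}$ equals $T_{n-1}$ or $1-\delta_{n-1}$, and so $|e_{n-1}/(1-t_{n-1})|\le2\delta_n$. Thus $|q_n-1|\le3\delta_n$ for every $n$, and lemma 2 supplies a regular run. The entries in row $n$ of $A-I$ are $O(2^{-n}\delta)$. Hence $A-I$ is compact, with norm less than $\epsilon$ when $\delta$ is small.

By (4), $e_n/2\le\Delta_{n+1}/\Delta_n\le1/2$. Equations (17) and (5) give, for $n\in P$,
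$$(1-\alpha_nt_n)^2\Delta_n\ge2\Delta_0\ge E(x_0)\ge E(x_n)\ge D_n+\Delta_n.$$
Therefore $D_{n+1}=D_n+\Delta_n$ for $n\in P$. For every $n$, equation (9) gives

$$D_{n+1}\ge(1-w_n)D_n. \tag{18}$$

Choose $N\in P$ so that $w_j\le1/2$ for all $j>N$ outside $P$. Then, for all $n>N$,
$$E(x_n)\ge D_n\ge\Delta_N\prod_{j>N,\ j\notin P}(1-w_j)>0.\qquad∎$$

In particular, a unit step at every second iteration does not guarantee convergence, however close $V_0$ is to $A^{-1}$.

**Corollary 3:** If $\alpha_n\to1$, a regular run satisfies
$$\limsup E(x_n)^{1/n}=\limsup E(c_n)^{1/n}.$$

**Proof:** Inequality (15) gives
$$E(x_{n+1})\le(1-\omega_n)E(x_{n-1})+(2+9L^2)E(c_{n-1}).$$
Let $\vartheta>\limsup E(c_n)^{1/n}$. Eventually $1-\omega_n\le\vartheta^2/2$, so $E(x_n)/\vartheta^n$ is bounded. The reverse inequality follows from $E(x_n)\ge E(c_n)$. ∎

Condition (16) can be weakened when large values of $t_n$ are sufficiently rare.

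**Lemma 4:** In a regular run, suppose that a set $G$ of indices satisfies $\sum_Gw_n=\infty$ and $\sum_Gt_n^2\Delta_n<\infty$. Then $E(x_n)\to0$. If moreover $G$ contains all indices, $A$ is strongly positive, and $\{\alpha_n\}$ is bounded, then $x_n^*\to-A^{-1}b$.

**Proof:** For $n\in G$ with $w_n>0$, equation (9) gives
$$D_{n+1}\le(1-w_n)D_n+(2+8t_n^2)\Delta_n.$$
For all other $n$, use $D_{n+1}\le D_n+\Delta_n$. Summation yields $\sum_Gw_nD_n<\infty$. Thus $\liminf D_n=0$, and $E(x_n)\to0$ by monotonicity.

Under the additional hypotheses, $E(z_n)=E(c_{n+1})+(1-t_n)^2\Delta_n\to0$. Both $x_n$ and $z_n$ then tend to $-A^{-1}b$, and so does $x_n^*=x_n+\alpha_n(z_n-x_n)$. ∎

**Corollary 4:** Let a regular run have $\sup\|V_n\|<\infty$ and $\sum w_n=\infty$. Then $J(x_n)\to\inf J$. If $A$ is strongly positive and $\{\alpha_n\}$ is bounded, then $x_n^*\to-A^{-1}b$.

**Proof:** By (7), $|t_n|\le q_n\|V_n\|\le\|A\|\,\|V_n\|$. Lemma 4 applies with all indices in $G$. ∎

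This contains theorem 11 of reference 4. The next result needs no bound on $V_n$.

**Theorem 5:** Fix a functional (1), a point $x_0$, and an operator $W$ for which no $h_n$ vanishes. Fix the step sizes, and let $\lambda>0$ vary. The run is regular for all but countably many $\lambda$, and the following hold.

(a) If $\sum w_n=\infty$, then $J(x_n)\to\inf J$ for Lebesgue-almost every $\lambda$.

(b) If $\sum w_n<\infty$, then $\lim J(x_n)>\inf J$ for all but countably many $\lambda$.

(c) If $A$ is strongly positive, the exceptional values in (a) lie in a set of Hausdorff dimension zero that does not depend on the step sizes. Outside that set, bounded step sizes with $\sum w_n=\infty$ also give $x_n^*\to-A^{-1}b$.

**Proof:** Regard $t_n$ as the real rational function of $\lambda$ defined by
$$t_0=\frac{q_0}{\lambda},\qquad t_n=\frac{q_n}{\lambda-e_{n-1}/(1-t_{n-1})}.$$
By induction, it has degree at most $n+1$, maps the upper half-plane into the lower half-plane, and satisfies $\lambda t_n\to q_n$ at infinity. Consequently,
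$$t_n(\lambda)=\sum_j\frac{\mu_j}{\lambda-\lambda_j},\qquad \mu_j>0,\qquad\sum_j\mu_j=q_n,$$
with at most $n+1$ poles $\lambda_j$, all real. Neither $t_n$ nor $\lambda(1-t_n)-e_n$ vanishes identically. Corollary 1 therefore gives regularity outside a countable set, which is excluded from now on.

Boole's identity (see ref. 19) states that, for such a sum and $T>0$, each of the sets $\{t_n>T\}$ and $\{t_n<-T\}$ has measure $T^{-1}\sum\mu_j$. Hence

$$\operatorname{meas}\{\lambda:|t_n(\lambda)|>T\}\le2\|A\|/T. \tag{19}$$

Since $t_n$ decreases between its poles, this set consists of at most $2(n+1)$ intervals.

(a) Let $Z_T$ be the set of $\lambda$ for which the sum of $w_n$ over $\{n:|t_n(\lambda)|\le T\}$ is finite. On $Z_T$ the averages
$$F_k(\lambda)=\frac{\sum_{n\le k}w_n\mathbf 1_{\{|t_n(\lambda)|>T\}}}{\sum_{n\le k}w_n}$$
tend to 1. Fatou's lemma and (19) give $\operatorname{meas}Z_T\le2\|A\|/T$. By lemma 4 and (5), any $\lambda$ for which convergence fails lies in every $Z_T$. These values form a null set.

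(b) Choose $N$ with $w_n\le1/2$ for $n>N$. By (9), $D_{N+1}>0$ unless $\alpha_Nt_N(\lambda)=1$, an equation with finitely many solutions. For every other $\lambda$, inequality (18) keeps $D_n$ bounded away from zero.

(c) For a positive integer $k$, let $Y_k$ be the set of $\lambda$ such that $|t_n(\lambda)|>2^{n/k}$ for infinitely many $n$. For every $\gamma>0$,
$$\sum_n2(n+1)\big(2\|A\|\,2^{-n/k}\big)^\gamma<\infty.$$
The interval covers supplied by (19) therefore show that $Y_k$, and hence $\bigcup_kY_k$, has Hausdorff dimension zero. Outside this union, $\limsup|t_n|^{1/n}\le1$. When $A$ is strongly positive, $\Delta_n\le E(c_n)$ decays geometrically. Thus $\sum t_n^2\Delta_n<\infty$, and lemma 4 applies. ∎

## APPLICATION TO OPTIMAL CONTROL

Consider the minimization over square integrable controls $u$ of
$$J(u)=\frac12\int_0^1\big(x^TQ(t)x+u^TR(t)u\big)\,dt,\qquad \dot x=F(t)x+B(t)u,$$
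with $x(0)$ given. Let the coefficient matrices be bounded and measurable, with $Q$ and $R$ symmetric and positive semidefinite. The state is a continuous affine function of $u$, and $J\ge0$. Hence $J$ is of the form (1).

Reference 4 requires $R$ to be uniformly positive definite. Theorem 4 also covers singular problems, including $R=0$. Under condition (16), the algorithm produces an optimal control or a minimizing sequence, even if no square integrable optimal control exists. If one does exist and unit steps are used, corollary 2 applied after the last restart shows that an infinite run converges in norm to an optimal control.

## EXAMPLE PROBLEM

Unbounded operators $V_n$ occur in very simple problems. In lemma 2 take $q_n=4$ and $e_n=1$. Then $I\le A\le9I$ and $E(c_n)=4^{-n}E(x_0)$. Recurrence (6) iterates the fractional linear map with matrix
$$\begin{pmatrix}-4&4\\-\lambda&\lambda-1\end{pmatrix},$$
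whose determinant is 4 and whose trace is $\lambda-5$.

For $\lambda=5+4\cos\phi$ with $0<\phi<\pi$, this matrix is similar over the reals to twice a rotation through $\phi$. If $\phi/\pi$ is irrational, every orbit is dense in the projective line. Thus, for all but countably many $\lambda\in(1,9)$, the run is regular and $\{t_n\}$ is unbounded. By (7), $\{\|V_n\|\}$ is then unbounded for every choice of step sizes, and theorem 11 of reference 4 does not apply.

For these $\lambda$, theorem 4 gives convergence under condition (16), and with unit steps theorem 3 gives
$$E(x_{n+1})\le C(9/\lambda)^2\,4^{-n}E(x_0).$$
On the other hand, $E(z_n)/E(c_n)=\frac14+\frac34(1-t_n)^2$ is unbounded. The unit-step points themselves therefore satisfy no bound of the form (11), and the acceptance test in step (2) is essential to theorem 3.

## CONCLUDING REMARKS

The step-size sequences for which the rank-one method, with restart at breakdown, minimizes every continuous quadratic functional bounded below are exactly those satisfying condition (16). When conjugate gradients does not terminate, the weaker condition $\sum w_n=\infty$ is exact for almost every scaling of the initial operator. Unit steps match conjugate gradients, until a breakdown, up to one iteration and the best possible factor $C(L)$. All results assume exact arithmetic and a constant Hessian. No claim is made for nonquadratic control problems such as the one treated numerically in reference 4.
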